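\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dT}[1]{|#1|_{\mathbb{T}}}
\newcommand{\VSTAT}{\operatorname{VSTAT}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{The cost of wrapping: recovering sparse circle maps from circle-valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The states of a circle map are observed only modulo one, so identifying the map is not a linear regression problem. We study maps $x\mapsto dx+g(x)$ of known degree $d$, where $g$ is an $s$-sparse trigonometric polynomial with frequencies at most $N$ and values in $[0,W]$, for fixed $W\ge1$. If the invariant density is Lipschitz and bounded below, a polynomial-time algorithm recovers the map from $O(s^{\lfloor W\rfloor+1}\log^2N)$ transitions of one orbit, taken a mixing time apart and with small Gaussian noise. In the worst case over $d$ and $N$, efficient statistical query algorithms need sample size $s^{\lfloor W\rfloor-\varepsilon}$. Without any assumption on the dynamics, we predict every orbit with total squared one-step error $O(s^{\lceil 2W\rceil}\log N)$ plus a multiple of the model error. For integer $2W$, this larger exponent is optimal among efficient statistical query algorithms that tolerate model error.
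\end{abstract}

\section{Introduction}

The equations of a dynamical system often have to be inferred from a record of its states. A popular strategy is to expand the unknown map in a large dictionary and to look for a sparse coefficient vector \cite{BPK,Wang}. The data then form a linear system, and compressed sensing suggests that the number of observations should be nearly proportional to the sparsity. Guarantees are known, for example, for many short trajectories with random initial points \cite{STW} and for long chaotic trajectories with corruptions \cite{TW}.

Krahmer, K\"uhn and Sissouno \cite{KKS} considered circle maps given by $s$-sparse trigonometric polynomials of degree $N$, sampled from their own invariant measure. Assuming that its density is at least $\xi>0$, they derived an error bound of order $\xi^{-1}s\sigma\sqrt{\log N/M}$ for the Lasso. Here $\sigma$ is the noise level, and the sample size $M$ need only be near-linear in $s$. Their argument uses the restricted eigenvalue theory of \cite{RZ} for independent samples.

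The linear model behind this bound requires the observations to be real numbers, and \cite{KKS} accordingly assumes $0<f<1$. But a continuous map with this property misses an arc around $0$, so its invariant density cannot be bounded below. Adding a known linear term $dx$ removes the conflict, yet the method still needs the nonlinear part to stay within one turn of the circle. If it makes $W$ turns, every observation hides an unknown integer. When $M\ll N$, a sample is typically too far from its neighbours for this integer to be found by continuity.

The same difficulty arises in modulo sampling. Algorithms for bandlimited functions \cite{BKR1} and for sparse sums of sinusoids \cite{BKR2,GZB} allow any amplitude, but they rely on designed sampling points that lie close together. An orbit does not offer this choice. Modulo compressed sensing has been analyzed for Gaussian matrices and two periods \cite{SH}, and identifiability is studied in \cite{PSM}. For Gaussian inputs without sparsity, learning periodic functions of large frequency is cryptographically hard \cite{SZB}. To our knowledge, these works and their successors give neither an efficient algorithm nor a computational lower bound for a sparse trigonometric polynomial that wraps several times and is sampled at $\operatorname{poly}(s,\log N)$ random points.

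In this paper we show that the number of turns enters the \emph{exponent} of the sparsity. For a Lipschitz density bounded below, decorrelated samples and small noise, we obtain the error bound of \cite{KKS} in polynomial time from about $s^{\lfloor W\rfloor+1}$ samples. Conversely, there are expanding maps of large degree on which efficient statistical query algorithms fail with sample size $s^{\lfloor W\rfloor-\varepsilon}$. For such algorithms, near-linear recovery is therefore impossible in general from two turns on. If the map is only approximately sparse, we find the exact statistical query exponent for prediction whenever $2W$ is an integer: it equals $2W$. The upper bound in this case holds along every orbit and needs no ergodicity.

The main new step concerns recovery. Predicting the next state directly would cost $s^{2W}$ samples. Instead, for each $x$ we learn one point of the circle that $g(x)$ \emph{avoids}, which needs polynomials of only half the degree. Cutting the circle at that point lets us estimate the Fourier coefficients of $g(x)-g(x-t)$ from single samples, although no two samples need lie at distance $t$.

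Several tools are borrowed. Multiplying over all values of a hidden integer is the linearization of Arora and Ge \cite{AG}. We combine it with multiplicative updates \cite{Lit,KW} and the conversion of mistake bounds into sample bounds \cite{Ang}. Unwrapping through differences is classical \cite{Itoh}, and our use of translations is a finite version of the integration by parts in \cite{HS}. The lower bounds embed a planted parity problem, in the spirit of \cite{FPV,DV}, and use a moment argument from \cite{BBHLS}.

\section{Statement of problem}

Let $\T=\R/\Z$, let $\dT{y}$ be the distance from $y$ to $\Z$, and put $e(x)=e^{2\pi ix}$. The Lebesgue measure of a set $E$ is $|E|$, and $\|p\|_A=\sum_n|\hat p(n)|$ is the Wiener norm. For $2\le s\le N$, let $\cP(s,N,W)$ be the set of real trigonometric polynomials $g$ that have at most $s$ nonzero Fourier coefficients, all with $|n|\le N$, and satisfy
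\[
0\le g\le W.
\]
By the Cauchy--Schwarz inequality, $\|g\|_A\le W\sqrt s$. We consider the system
\begin{equation}\label{eq:map}
x_{k+1}=f(x_k),\qquad f(x)=dx+g(x)\bmod 1,\qquad g\in\cP(s,N,W),
\end{equation}
where $d\in\Z$ is known. The active frequencies are unknown.

For recovery, let $\nu$ be an invariant probability measure with unknown density $h$. We observe $M$ pairs
\begin{equation}\label{eq:data}
(X_m,Y_m),\qquad Y_m=f(X_m)+\eta_m\bmod1.
\end{equation}
Each $X_m$ has law $\nu$, and the $\eta_m$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the $X_m$. We allow $\sigma=0$ and write $Z_m=Y_m-dX_m\in\T$. The following conditions will be used.

\begin{enumerate}
\item[(C1)] The density satisfies $h\ge\xi>0$.
\item[(C2)] The density is Lipschitz with constant at most $1/\xi$.
\item[(C3)] Either the $X_m$ are independent, or $X_m=x_{j_m}$ are states of one orbit with $x_0\sim\nu$ and $j_{m+1}-j_m\ge\tau$. Here $\tau$ is such that
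\[
\Big|\int\varphi\cdot(\psi\circ f^k)\,d\nu-\int\varphi\,d\nu\int\psi\,d\nu\Big|
\le N^{-20}\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big)\|\psi\|_\infty
\]
for all $k\ge\tau$, Lipschitz $\varphi$ and bounded $\psi$.
\end{enumerate}

These conditions are standard for expanding maps. If $|f'|\ge\lambda_0>1$ and $|f''|\le D_0|f'|^2$, they hold with $\tau=O(\log N)$, where $\xi$ and the implied constant depend only on $\lambda_0$ and $D_0$; see, e.g., \cite{KKM}. By Bernstein's inequality, this covers every $g\in\cP(s,N,W)$ with absolute constants once $W\ge1$ and $d\ge2\pi NW$. Together, (C1) and (C2) exclude critical points, so we also give a result without (C2).

Algorithms know $s,N,W,d$ and, where relevant, $\xi$ and $\sigma$. The number $W$ is fixed. An algorithm is \emph{efficient} if it uses $N^{O(1)}$ operations on real numbers and at most one convex $\ell_1$-minimization of size $O(N)$. A semialgebraic optimization problem whose size depends only on $W$ counts as one operation.

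\section{Prediction and recovery estimates for circle maps}

Our first result needs none of the conditions above and no statistical model.

\begin{theorem}\label{thm:pred}
Let $W\ge1$ and $r=\lceil2W\rceil$. There is an online algorithm, efficient in each step, that predicts $\hat Y_m$ from $X_m$ and the earlier pairs, with the following property. For every sequence $(X_m,Y_m)\in\T^2$, every $M$, and every map $f$ of the form \eqref{eq:map},
\[
\sum_{m=1}^M\dT{\hat Y_m-Y_m}^2\le C\Big(s^r\log N+\sum_{m=1}^M\dT{Y_m-f(X_m)}^2\Big),
\]
where $C$ depends only on $W$.
\end{theorem}

In particular, the total squared one-step error along any infinite orbit of $f$ is $O(s^r\log N)$. A good predictor need not determine the coefficients, since $g$ can make a full turn on a very short arc. The next theorem recovers them.

\begin{theorem}\label{thm:rec}
Let $W\ge1$ and $M\le N$, and assume (C1) and (C3). There are $c,C>0$, depending only on $W$ and $\xi$, for which the following holds. Suppose that
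\begin{enumerate}
\item[(i)] (C2) holds, $\sigma^2\le c/\log N$, and $M\ge Cs^{\lfloor W\rfloor+1}\log^2N$; or
\item[(ii)] $\sigma^2\le c/(s\log N)$ and $M\ge Cs^{\lceil2W\rceil+1}\log N$.
\end{enumerate}
Then an efficient algorithm computes from \eqref{eq:data} a trigonometric polynomial $g^\sharp$ which, with probability at least $1-N^{-1}$, satisfies
\[
\min_{k\in\Z}\|g^\sharp-g-k\|_A\le64\,\xi^{-1}s\sigma\sqrt{\frac{\log N}{M}}.
\]
For $\sigma=0$, the map $f$ is recovered exactly.
\end{theorem}

Since $N$ is only an upper bound for the frequencies, one can arrange $M\le N$ by increasing it. For the expanding maps described above, $O(s^{\lfloor W\rfloor+1}\log^3N)$ consecutive exact states therefore suffice with high probability.

Without a limit on computation, any fixed prediction accuracy is reached from $O(s\log N)$ independent samples when $\sigma\le1/10$. Indeed, $\cP(s,N,W)$ has a uniform $N^{-1}$-net of size $N^{O(s)}$, over which one can maximize $\sum_m\cos2\pi(Z_m-g(X_m))$. A lower bound for prediction must therefore restrict the algorithm. We use the statistical query model \cite{Kea,FGRVX}, in which the data are accessed through averages that are as accurate as averages over $M$ samples.

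\begin{definition}
Let $(X,Y)$ be one observation. Given a measurable $\psi:\T^2\to[0,1]$ with $\mu=\E\psi(X,Y)$, the oracle $\VSTAT(M)$ may return any number within
\[
\max\big\{1/M,\ \sqrt{\mu(1-\mu)/M}\big\}
\]
of $\mu$. A \emph{statistical query algorithm with sample size $M$} accesses the data only through this oracle. It may be adaptive and randomized.
\end{definition}

\begin{theorem}\label{thm:low}
Fix an integer $r\ge1$, $0<\varepsilon<1$ and $K\ge2r+2$. Let $s$ be sufficiently large, $s^{2r+2}\le N\le s^K$, and $d=N^{12}$. Consider smooth expanding maps $f^*$ of degree $d$ that satisfy (C1) and (C2) with $\xi=1/2$, observed as in \eqref{eq:data}, in one of two settings.
\begin{enumerate}
\item[(a)] \emph{Exact sparsity.} The map $f^*$ has the form \eqref{eq:map} with $W=r$, and $\sigma$ is any given number in $[s^{-\varepsilon/4},1/10]$.
\item[(b)] \emph{Approximate sparsity.} We have $\sigma=0$ and $\int\dT{f^*-f}^2d\nu\le s^{-c}$ for some $f$ of the form \eqref{eq:map} with $W=r/2$. Here $c=c(r,\varepsilon,K)>0$.
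\end{enumerate}
In each setting there is a probability distribution on such maps, and a valid oracle, with the following property. If an algorithm makes at most $N^K$ queries to $\VSTAT(s^{r-\varepsilon})$ and outputs a measurable $F:\T\to\T$, then with probability at least $1-N^{-1}$,
\[
\int\dT{F-f^*}^2\,d\nu\ge\frac1{100}.
\]
\end{theorem}

The maps in (a), with $r=\lfloor W\rfloor$ and $\sigma=1/\log N$, fall under Theorem~\ref{thm:rec}(i). The two exponents differ by one for every $W$, and we do not close this gap. At the end of the next section we implement the predictor of Theorem~\ref{thm:pred} with $\VSTAT(Cs^r)$. Together with (b), this shows that for integer $2W\ge2$ the statistical query exponent for predicting approximately sparse maps is exactly $2W$. Theorem~\ref{thm:low} uses no complexity conjecture, but it makes no claim about algorithms outside this model.

\section{Proof of Theorem 1}

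In this section and the next, $c$ and $C$ denote positive constants depending only on $W$, $r$ and $\xi$.

Let $\Gamma(t)=(t,t^2,\dots,t^r)$. For a real polynomial $P(t)=\sum_{i=0}^rp_it^i$ and $v\in\R^r$, put
\[
v[P]=p_0+\sum_{i=1}^rp_iv_i,\qquad |P|^2=\sum_{i=1}^rp_i^2.
\]
Thus $\Gamma(t)[P]=P(t)$. Both algorithms maintain a guess $v(x)$ for $\Gamma(g(x))$ and correct it by exponential weights.

\begin{lemma}\label{le:eg}
Let $W\ge1$, $r\ge1$ and $a>0$. There is an efficient rule that maintains functions $v_m:\T\to\R^r$, computing $v_{m+1}$ on receipt of a point $X_m$ and a polynomial $P_m$ of degree at most $r$, such that
\[
\sum_{m=1}^M\Big(P_m(g(X_m))-v_m(X_m)[P_m]-a|P_m|^2\Big)\le\frac Ca\,s^r\log N
\]
for all inputs, all $M$ and all $g\in\cP(s,N,W)$.
\end{lemma}

\begin{proof}
Put $R=2r(W\sqrt s)^r$. Let $\mathcal D$ consist of the functions $\pm R\cos(2\pi nx)\mathbf e_i$ and $\pm R\sin(2\pi nx)\mathbf e_i$, where $0\le n\le rN$ and $\mathbf e_1,\dots,\mathbf e_r$ is the standard basis. Since $\|g^i\|_A\le(W\sqrt s)^i$, we have $\Gamma\circ g=\sum_{\varphi\in\mathcal D}u^*(\varphi)\varphi$ for some probability vector $u^*$.

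Start with the uniform vector $u_1$ and set
\[
v_m=\sum_\varphi u_m(\varphi)\varphi,\qquad
u_{m+1}(\varphi)\propto u_m(\varphi)\exp\big(\lambda\,\varphi(X_m)[P_m]\big).
\]
The numbers $\varphi(X_m)[P_m]$ lie in an interval of length $2R|P_m|$. By Hoeffding's lemma, the relative entropy of $u^*$ with respect to $u_m$ decreases in step $m$ by at least
\[
\lambda\big(P_m(g(X_m))-v_m(X_m)[P_m]\big)-\tfrac12\lambda^2R^2|P_m|^2.
\]
This entropy is nonnegative and initially at most $\log|\mathcal D|$. Sum over $m$ and take $\lambda=2a/R^2$.
\end{proof}

Now let $r=\lceil2W\rceil$ and $I=[0,r/2]$. The next lemma says that degree $r$ separates any two residue classes in $I$.

\begin{lemma}\label{le:sep}
Let $y,z\in\T$ and $\rho=\dT{y-z}>0$. There is a polynomial $P$ of degree at most $r$, with $|P|\le C$, such that
\[
|P(t)|\le C\dT{t-y},\qquad|P(t)-\rho|\le C\dT{t-z}\qquad(t\in I).
\]
\end{lemma}

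\begin{proof}
The points of $y+\Z$ and $z+\Z$ alternate, and every Voronoi cell of their union has length $1/2$. Hence $r+1$ consecutive closed cells cover $I$. Call the corresponding $r+1$ points nodes.

Let $P_1$ be the monic polynomial whose roots are the nodes in $y+\Z$. At the other nodes, $|P_1|\ge2^{-r}\rho$. Let $P_2$ be the Lagrange interpolant of $\rho/P_1$ at those nodes. They are bounded and spaced by $1$, so $P=P_1P_2$ has bounded coefficients. Its degree is at most $r$, and it equals $0$ at the nodes in $y+\Z$ and $\rho$ at those in $z+\Z$.

If $t\in I$ lies in the cell of a node in $y+\Z$, then $|P(t)|\le C\dT{t-y}$ and $\dT{t-z}\ge\max\{\dT{t-y},\rho/2\}$. Both claims follow. The other case is symmetric.
\end{proof}

For $v\in\R^r$ and $z\in\T$ define
\begin{equation}\label{eq:loss}
\ell_z(v)=\min_\mu\Big\{|v-\Gamma(\mu)|^2+\int\dT{t-z}^2\,d\mu(t)\Big\}.
\end{equation}
Here $\mu$ ranges over probability measures on $I$, and $\Gamma(\mu)=\int\Gamma\,d\mu$. By Carath\'eodory's theorem $r+2$ atoms suffice, so this is a semialgebraic problem of fixed size. The polynomial in Lemma~\ref{le:sep} satisfies $|v[P]|\le C\ell_y(v)^{1/2}$ and $|v[P]-\rho|\le C\ell_z(v)^{1/2}$. Therefore
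\begin{equation}\label{eq:cal}
\dT{y-z}^2\le C\big(\ell_y(v)+\ell_z(v)\big).
\end{equation}

In step $m$, put $v=v_m(X_m)$, choose $\hat Z_m$ minimizing $z\mapsto\ell_z(v)$, and predict $\hat Y_m=dX_m+\hat Z_m$. By \eqref{eq:cal}, the squared error is at most $C\ell_{Z_m}(v)$.

After seeing $Z_m$, let $\mu$ attain the minimum in \eqref{eq:loss} for $z=Z_m$. Update with the polynomial
\[
P_m(t)=2\langle\Gamma(\mu)-v,\Gamma(t)\rangle.
\]
Moving $\mu$ towards the point mass at $t\in I$ cannot decrease the objective, so
\[
2\langle\Gamma(\mu)-v,\Gamma(t)-\Gamma(\mu)\rangle+\dT{t-Z_m}^2-\int\dT{t'-Z_m}^2\,d\mu(t')\ge0.
\]
This rearranges to
\begin{equation}\label{eq:prog}
P_m(t)-v[P_m]\ge\ell_{Z_m}(v)+\tfrac14|P_m|^2-\dT{t-Z_m}^2.
\end{equation}
Insert $t=g(X_m)$ and apply Lemma~\ref{le:eg} with $a=1/4$. This proves Theorem~\ref{thm:pred}.\qed

\medskip
To run the method with statistical queries, divide each update polynomial $P$ by $\max\{1,|P|\}$. Then $|P|\le1$, and \eqref{eq:cal} and \eqref{eq:prog} still give
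\[
P(g(X))-v(X)[P]\ge c\dT{\hat Z-Z}^2-\dT{g(X)-Z}^2.
\]
In Lemma~\ref{le:eg}, replace $\varphi(X_m)[P_m]$ by the oracle's estimate of $\E\,\varphi(X)[P]$, which is accurate to $2R/\sqrt M$. With $\lambda=1/(R\sqrt L)$, the same entropy argument shows that one of the first $L$ predictors has mean squared error at most
\[
C\Big(\E\dT{Y-f(X)}^2+\frac R{\sqrt M}+\frac{R\log N}{\sqrt L}\Big).
\]
One further query per predictor finds such a predictor. Since $R=O(s^{r/2})$, the last two terms fall below any fixed constant with $M=O(s^r)$ and $O(Ns^r\log^2N)$ queries.

\section{Proof of Theorem 2}

We first construct a uniform approximation of $g$. It determines the hidden integers, after which the problem is linear. Put
\[
q=\lfloor W\rfloor,\qquad\rho=\frac{q+1-W}{q+2},\qquad\kappa=\frac{q!\,\rho^q}{2^q},\qquad
\gamma=\min\Big\{\frac\rho4,\frac{\kappa}{4W^{q-1}}\Big\}.
\]
Let $\sigma_0^2$ be the upper bound on $\sigma^2$ in (i) or (ii), and put $\eta_0=4\sigma_0\sqrt{\log N}$. We take the constant $c$ of the theorem so small that $\eta_0\le\gamma/2$. Since $N\ge M\ge C$, we may assume that $N$ is large.

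The first step reduces the orbit to independent samples.

\begin{lemma}\label{le:iid}
By adding independent noise, one can turn the data into pairs $(X_m',Z_m')$ with $\dT{X'_m-X_m}\le N^{-6}$ whose joint law is within $N^{-2}$, in total variation, of the law of $M$ independent copies of
\begin{equation}\label{eq:ideal}
(X,Z),\qquad Z=g(X)+\eta\bmod1.
\end{equation}
Here $\eta$ is independent of $X$ and $|\eta|\le\eta_0$. The density $h'$ of $X$ satisfies (C1), and it satisfies (C2) if $h$ does.
\end{lemma}

\begin{proof}
Add to each $X_m$ a variable with the triangular density $\varphi$ on $[-N^{-6},N^{-6}]$, and let $h'=\varphi*h$. In the orbit case, condition on $X_{m+1}$ and on all later added variables. The conditional density of $X'_m$ at $x$ is $\E[\varphi(x-X_m)\mid X_{m+1}]$. By (C3) and duality, its expected distance from $h'(x)$ is at most $2N^{12}N^{-20}$. Integrating over $x$ and summing over $m$, we see that the law of $(X'_m)$ is within $2N^{-7}$ of the product law.

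Add Gaussian noise to each $Z_m$ to raise the total variance to $\sigma_0^2$. Moving the centres from $g(X_m)$ to $g(X'_m)$ changes the law by at most $CMN\cdot N^{-6}/\sigma_0\le CN^{-3}$. Conditioning all noise values to be at most $\eta_0$ in modulus changes it by at most $2MN^{-8}$.
\end{proof}

Until the last step we work with independent samples from \eqref{eq:ideal}. The next lemma finds a place to cut the circle.

\begin{lemma}\label{le:cut}
Let $0<\delta<1$. From $C\delta^{-1}s^q\log^2N$ samples one can efficiently compute a function $b:\T\to\T$ such that, with probability at least $1-N^{-2}$, the set
\[
E=\{x:\dT{g(x)-b(x)}\le\gamma\}
\]
has measure at most $\delta/\xi$.
\end{lemma}

\begin{proof}
For $0\le i\le q$ set
\[
b_i=W-q+(i+1)\rho,\qquad Q_i(t)=(-1)^{i+1}\prod_{j=0}^{q-1}(t-b_i-j).
\]
Taking the $q$th finite difference of $z\mapsto\prod_j(t-z-j)$ gives the polynomial identity
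\[
\sum_{i=0}^q\binom qiQ_i=-q!\,\rho^q.
\]
Hence every $v\in\R^q$ has an index $i$ with $v[Q_i]\le-\kappa$.

On the other hand, $b_i-1\le-\rho$ and $b_i+q\ge W+\rho$. If $t\in[0,W]$ and $\dT{t-b_i}\le2\gamma$, then $t$ is therefore within $2\gamma$ of a root of $Q_i$. All roots lie in $[0,W]$, so
\[
|Q_i(t)|\le2\gamma W^{q-1}\le\kappa/2.
\]

Run Lemma~\ref{le:eg} with $r=q$ and $a=\kappa/(4\max_i|Q_i|^2)$. For the current function $v$, let $b(x)=b_i$, where $i$ is the first index with $v(x)[Q_i]\le-\kappa$. Call a sample a mistake if $\dT{Z-b(X)}\le3\gamma/2$. Update only on mistakes, using the corresponding $Q_i$. On a mistake we have $\dT{g(X)-b_i}\le2\gamma$, and thus
\[
Q_i(g(X))-v(X)[Q_i]-a|Q_i|^2\ge\kappa/4.
\]
Consequently there are at most $Cs^q\log N$ mistakes.

Stop when the current $b$ survives $C\delta^{-1}\log N$ successive samples. Every sample with $X\in E$ is a mistake. By a union bound over the functions tested, the final one satisfies $\int_Eh'\le\delta$ with probability at least $1-N^{-2}$.
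\end{proof}

For $t\in\T$ put $g_t(x)=g(x)-g(x-t)$. This is again $s$-sparse.

\begin{definition}
An \emph{increment estimator} takes $t\in\T$, a real trigonometric polynomial $D$ of degree at most $N$, and one random input whose law does not depend on $t$ or $D$. It efficiently returns numbers $T_n$, $|n|\le N$, with $|T_n|\le C$. Whenever $w=g_t-D$ satisfies $\|w\|_A\le\gamma/2$, we require
\begin{equation}\label{eq:inc}
\Big(\sum_{|n|\le N}|\E T_n-\hat w(n)|^2\Big)^{1/2}\le\frac{\gamma}{24\sqrt s}.
\end{equation}
\end{definition}

\begin{lemma}\label{le:inc}
In both cases of Theorem~\ref{thm:rec}, an increment estimator can be built from $M/2$ samples, with probability at least $1-2N^{-2}$. Its random input is one fresh sample in case (i), and internal randomness in case (ii).
\end{lemma}

\begin{proof}
\emph{Case (i).} Apply Lemma~\ref{le:cut} with $\delta$ a small multiple of $1/s$, so that $|E|^{1/2}\le\gamma/(96\sqrt s)$. From $Cs^2\log N$ further samples, form a histogram estimate $\tilde h$ of $h'$ with $O(\sqrt s)$ equal bins. By (C1), (C2) and Hoeffding's inequality, we can arrange that
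\[
\|\omega-1\|_\infty\le\frac{\gamma}{96\sqrt s},\qquad\omega=h'/\tilde h,
\]
with probability at least $1-N^{-2}$.

Let $\Phi(x,z)\in[0,1)$ be the representative of $z-b(x)$. For a fresh sample $(X,Z)$ define
\[
T_n=\frac{\Phi(X,Z)\,e(-nX)-\Phi\big(X+t,\,Z+D(X+t)\big)\,e(-n(X+t))}{\tilde h(X)}.
\]
Then $|T_n|\le4/\xi$. Substitute $x=X+t$ in the second term and use $g(x-t)+D(x)=g(x)-w(x)$. This gives $\E T_n=\hat U(n)$, where
\[
U(x)=\E_\eta\big[\omega(x)\Phi(x,g(x)+\eta)-\omega(x-t)\Phi(x,g(x)+\eta-w(x))\big].
\]
Both $|\eta|$ and $|\eta-w(x)|$ are at most $\gamma$. For $x\notin E$, neither displacement crosses the cut, so the two values of $\Phi$ differ by exactly $w(x)$. Hence
\[
\|U-w\|_2\le2\|\omega-1\|_\infty+2|E|^{1/2}\le\frac\gamma{24\sqrt s},
\]
and Bessel's inequality gives \eqref{eq:inc}.

\emph{Case (ii).} Run the algorithm of Theorem~\ref{thm:pred} on $M_1=\lfloor M/2\rfloor$ samples. Let $F_m(x)$ be its prediction of $Z$ at $x$ before step $m$, and put $\epsilon_m=\dT{F_m(X_m)-g(X_m)}^2$. Then
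\[
\sum_m\epsilon_m\le C\big(s^{\lceil2W\rceil}\log N+M_1\eta_0^2\big).
\]
Let $\bar\epsilon_m$ be the conditional mean of $\epsilon_m$ given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\bar\epsilon_m/2-\epsilon_m)$ is a supermartingale. Thus $\sum\bar\epsilon_m\le2\sum\epsilon_m+4\log N$ with probability at least $1-N^{-2}$. On this event, a uniformly chosen $F\in\{F_1,\dots,F_{M_1}\}$ satisfies
\[
\E\int\dT{F-g}^2dx\le C\Big(\frac{s^{\lceil2W\rceil}\log N}{M_1}+\eta_0^2\Big)\le\frac{\gamma^2}{96^2s},
\]
for suitable constants in (ii).

Draw such an $F$ and a uniform $x\in\T$. Let $U\in[-1/2,1/2)$ represent $F(x)-F(x-t)-D(x)$, and return $T_n=Ue(-nx)$. Since $|U-w(x)|\le2/3$,
\[
|U-w(x)|\le2\dT{U-w(x)}\le2\dT{F(x)-g(x)}+2\dT{F(x-t)-g(x-t)}.
\]
Jensen's and Bessel's inequalities give \eqref{eq:inc}.
\end{proof}

We now pass from very short increments to all increments. Joining two increments doubles the error, and sparsity lets us halve it again.

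\begin{lemma}\label{le:double}
Given an increment estimator and $Cs^2\log^2N$ independent random inputs, one can efficiently compute a real $\tilde g$ such that $\|\tilde g-g+\hat g(0)\|_A\le\gamma/4$ with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
Let $J=O(\log N)$ be the least integer with $2^J\ge8\pi NW\sqrt s/\gamma$. For $t=i2^{-J}$, $1\le i\le2^J$, we construct $D_t$ with $\|g_t-D_t\|_A\le\gamma/4$. Since $\|g_t\|_A\le2\pi NtW\sqrt s$, we can start with $D_{2^{-J}}=0$.

Round $j$ treats the indices $2^{j-1}<i\le2^j$. Write $t=t'+t''$ with both summands already treated, and put $D(x)=D_{t'}(x)+D_{t''}(x-t')$. As $g_t(x)=g_{t'}(x)+g_{t''}(x-t')$, we have $\|g_t-D\|_A\le\gamma/2$.

Use one fresh batch of $Cs^2\log N$ inputs for the whole round. The polynomials $D$ depend only on earlier rounds. By Hoeffding's inequality and a union bound over $t$ and $n$, with probability at least $1-N^{-3}$ every empirical mean $\bar T_n$ is within $\gamma/(24s)$ of $\E T_n$. Put $a_n=\hat D(n)+\bar T_n$ and $\epsilon_n=a_n-\hat g_t(n)$. By \eqref{eq:inc}, the sum of $|\epsilon_n|$ over any $s$ indices is at most $\gamma/12$.

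Let $S'$ index the $s$ largest $|a_n|$, and let $S\subset[-N,N]$ be a set of size $s$ containing the support of $\hat g_t$. Then
\[
\sum_{S\setminus S'}|a_n|\le\sum_{S'\setminus S}|a_n|=\sum_{S'\setminus S}|\epsilon_n|.
\]
It follows that
\[
\Big\|g_t-\sum_{n\in S'}a_ne(nx)\Big\|_A\le\sum_{S'}|\epsilon_n|+\sum_{S'\setminus S}|\epsilon_n|+\sum_{S\setminus S'}|\epsilon_n|\le\frac\gamma4.
\]
Let $D_t$ be the real part of this approximation.

Finally, let $\tilde g$ be the average of all $D_t$. Because $2^J>N$, the average of the $g_t$ is $g-\hat g(0)$.
\end{proof}

To finish the proof we return to the original data. With probability at least $1-N^{-2}$, all $|\eta_m|\le\gamma/2$. Add a constant to $\tilde g$ so that $\tilde g(X_1)=Z_1$ modulo one. Then $\|\tilde g-g-k\|_\infty\le\gamma$ for some $k\in\Z$. Since $3\gamma/2<1/2$, the representative of $Z_m$ nearest to $\tilde g(X_m)$ is the real number
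\[
\tilde Z_m=g(X_m)+k+\eta_m.
\]
The polynomial $g+k$ is $s$-sparse, because $g\ge0$ implies $\hat g(0)\ne0$ or $g=0$.

The rest is the usual analysis of the Dantzig selector \cite{CT,GB}. Put $\lambda=4\sigma\sqrt{\log N/M}$. Let $g^\sharp$ minimize $\|p\|_A$ among real trigonometric polynomials of degree at most $N$ subject to
\[
\max_{|n|\le N}\Big|\frac1M\sum_m\big(\tilde Z_m-p(X_m)\big)e(-nX_m)\Big|\le\lambda.
\]
By the Gaussian tail bound, $g+k$ is feasible except on an event of probability $N^{-2}$. In that case $u=g^\sharp-g-k$ satisfies
\[
\|u\|_A\le2\sqrt s\,\|u\|_2,\qquad\frac1M\sum_mu(X_m)^2\le2\lambda\|u\|_A.
\]
In both cases $M\ge Cs^2\log N$. Lemma~\ref{le:iid} and Hoeffding's inequality therefore give, with probability at least $1-2N^{-2}$,
\[
\max_{|n|\le2N}\Big|\frac1M\sum_me(nX_m)-\int e(nx)h'(x)\,dx\Big|\le\frac\xi{8s}.
\]
Hence
\[
\frac1M\sum_mu(X_m)^2\ge\xi\|u\|_2^2-\frac\xi{8s}\|u\|_A^2\ge\frac\xi{8s}\|u\|_A^2,
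\]
so $\|u\|_A\le16s\lambda/\xi$. The total failure probability is $O(N^{-2})$, which proves Theorem~\ref{thm:rec}.\qed

\section{Proof of Theorem 3}

The hard maps are sums of $r$ independent random functions, each built on its own hidden frequencies. Modulo one, each summand masks the others. This takes a full turn per summand in (a). Half a turn suffices in (b), where the model error hides the transitions between the values $0$ and $1/2$.

Fix an even integer $p>4K(K+2)/\varepsilon$, and put $k=p+3$ and $\beta=\varepsilon/(8r)$. Constants may now depend on $r$, $\varepsilon$ and $K$. Let $B$ be the largest even integer with $B^k\le s^{1-2\beta}$, and put $H=\lfloor N/s\rfloor\ge s^{2r+1}$.

Choose a smooth real $\varphi$ supported in $(-1,1)^k$ with $\sum_{a\in\Z^k}\varphi(u-a)^2=1$. With independent standard Gaussian variables $\zeta_a$, $a\in(\Z/B\Z)^k$, define the field
\[
\Xi(u)=\sum_{a\in\Z^k}\zeta_{a\bmod B}\,\varphi(Bu-a),\qquad u\in\T^k.
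\]
Each $\Xi(u)$ is standard Gaussian. The cells $(a+[0,1)^k)/B$ fall into $2^k$ classes according to $a\bmod2$. Within one class, the restrictions of $\Xi$ to different cells are independent.

Let $\theta$ consist of $r$ independent copies $\Xi_j$ of this field and $r$ independent uniform vectors $\mathbf n_j\in\{1,\dots,H\}^k$. Set
\[
G_\theta(x)=\sum_{j=1}^r\varrho\big(\Xi_j(x\mathbf n_j)\big).
\]
In (a), $\varrho$ is the standard Gaussian distribution function and $\mathcal L=\Z\setminus\{0\}$. In (b), $\varrho=\frac12\mathbf 1_{(0,\infty)}$ and $\mathcal L=\{1\}$. In both cases
\begin{equation}\label{eq:centre}
\E\,e\big(\pm\ell\varrho(\Xi(u))\big)=0\qquad(\ell\in\mathcal L,\ u\in\T^k).
\end{equation}
Let $\mathbb P_\theta$ be the law of $(X,\,G_\theta(X)+\eta\bmod1)$, where $X$ is uniform and $\eta\sim\mathcal N(0,\sigma^2)$. We first realize this law, up to a negligible error, by a circle map.

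\begin{lemma}\label{le:real}
For $\theta$ in an event of probability at least $1/2$, there is a map $f^*$ as in Theorem~\ref{thm:low} for which the law of $(X,Y-dX)$ is within $N^{-2}$ of $\mathbb P_\theta$ in total variation.
\end{lemma}

\begin{proof}
Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1/2$ on $[1,\infty)$. Put $\varrho_1=\varrho$ in (a), and $\varrho_1(z)=S(B^{\beta/2}z)$ in (b). For $\delta>0$, the set
\[
A_\delta=\{x:\min_j|\Xi_j(x\mathbf n_j)|\le\delta\}
\]
has expected measure at most $r\delta$. Thus, with probability at least $1/2$, all Gaussian coefficients are at most $\log s$ in modulus and $|A_\delta|\le8r\delta$ for both $\delta=N^{-4}$ and $\delta=B^{-\beta/2}$. We work on this event.

The derivatives of order $m$ of $\varrho_1\circ\Xi_j$ are bounded by $C_m(B^{1+\beta/2}\log s)^m$. Put $\Lambda=\lceil B^{1+\beta}\rceil$. For $m>k$, the Fourier sum of $\varrho_1\circ\Xi_j$ over $[-\Lambda,\Lambda]^k$ has uniform error at most
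\[
C_m\Lambda^k\big(B^{-\beta/2}\log s\big)^m.
\]
For a large fixed $m$ this is below $N^{-4}$. An affine correction of size $O(N^{-4})$ gives a real trigonometric polynomial $p_j$ with values in $[0,1]$ in (a), and in $[0,1/2]$ in (b). The function $g(x)=\sum_jp_j(x\mathbf n_j)$ has at most $r(2\Lambda+1)^k\le s$ frequencies, each of modulus at most $k\Lambda H\le N$. Hence $g\in\cP(s,N,W)$ with the required $W$.

In (a), take $G^*=g$. Then $\|G^*-G_\theta\|_\infty\le CN^{-4}$. In (b), take
\[
G^*(x)=\sum_jS\big(N^4\Xi_j(x\mathbf n_j)\big).
\]
Then $G^*=G_\theta$ outside $A_{N^{-4}}$, and $\|G^*-g\|_2^2\le CB^{-\beta/2}$, which is bounded by a negative power of $s$.

Let $f^*(x)=dx+G^*(x)$. In both cases $\|G^*\|_{C^2}\le CN^{10}$, so $(f^*)'\ge d/2$ and $|(f^*)''|/|(f^*)'|^2\le CN^{-14}$. The transfer operator sends a density whose logarithm is $a$-Lipschitz to one whose logarithm is $(2a/d+CN^{-14})$-Lipschitz. The invariant density therefore satisfies $\operatorname{Lip}(\log h)\le CN^{-14}$. This gives (C1), (C2) and $\|h-1\|_\infty\le N^{-4}$. The distance from $\mathbb P_\theta$ is at most $CN^{-4}/\sigma$ in (a), and at most $CN^{-4}$ in (b).
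\end{proof}

Next we show that two independent instances are almost orthogonal.

\begin{lemma}\label{le:corr}
For independent $\theta,\theta'$ and every $\ell\in\mathcal L$,
\[
\Big\|\int_\T e\big(\ell(G_\theta(x)-G_{\theta'}(x))\big)\,dx\Big\|_{L^p(\theta,\theta')}\le CB^{-rk},
\]
with $C$ independent of $\ell$.
\end{lemma}

\begin{proof}
First fix the frequency vectors. The integrand is $\prod_{j=1}^{2r}V_j(x\mathbf n_j)$, where the fields $V_j$ are independent, have modulus one, and are centred by \eqref{eq:centre}. For a set $A\subset\T$ that does not depend on the fields, let $I(A)$ be the integral over $A$.

Fix $j$ and split $A$ into sets $A_a$ according to the cell containing $x\mathbf n_j$. Given the other fields, the variables $I(A_a)$ in one parity class are independent and centred. The Marcinkiewicz--Zygmund inequality, followed by Minkowski's inequality in $L^{p/2}$, gives
\[
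\|I(A)\|_p^2\le C\sum_a\|I(A_a)\|_p^2.
\]
Apply this for $j=1,\dots,2r$ in turn, and use $|I(A)|\le|A|$. We obtain $\|I(\T)\|_p^2\le C\sum_A|A|^2$, where $A$ runs over the atoms of the resulting partition.

List the coordinates of the frequency vectors as $n_1,\dots,n_{2rk}$, and define
\[
E_i=\{x:\dT{n_1x},\dots,\dT{n_ix}\le1/B\},\qquad E_0=\T.
\]
The difference of two points in the same atom lies in $E_{2rk}$. Hence $\sum_A|A|^2\le|E_{2rk}|$. The partition defined by the first $i$ coordinates has at most $B^i$ atoms, so the same reasoning and Cauchy--Schwarz give $|E_i|\ge B^{-i}$.

It remains to average over the frequencies. Given $E_i$, call $n\in\{1,\dots,H\}$ bad if $|\widehat{\mathbf 1_{E_i}}(jn)|>|E_i|/B$ for some $1\le j\le B/2$. By Parseval's identity there are at most $B^3/|E_i|$ bad values. So $n_{i+1}$ is bad with conditional probability at most
\[
B^{2rk+3}/H\le B^{-p/2}.
\]
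The Fej\'er kernel $\sum_{|j|<B/2}(1-2|j|/B)e(ju)$ is nonnegative, and it is at least $B/5$ when $\dT u\le1/B$. If $n_{i+1}$ is not bad, then
\[
|E_{i+1}|\le\frac5B\Big(|E_i|+2\sum_{j=1}^{B/2}|\widehat{\mathbf 1_{E_i}}(jn_{i+1})|\Big)\le\frac{10}B|E_i|.
\]
In any case $E_{i+1}\subset E_i$. The conditional mean of $(|E_{i+1}|/|E_i|)^{p/2}$ is therefore at most $(11/B)^{p/2}$. Thus $\E|E_{2rk}|^{p/2}\le(11/B)^{rkp}$, which proves the lemma.
\end{proof}

Let $\mathbb P_0$ be the uniform law on $\T\times\T$ in (a), and on $\T\times\{0,1/2\}$ in (b). Then $\mathbb P_\theta$ has density $1+\Delta_\theta$ with respect to $\mathbb P_0$, where
\[
\Delta_\theta(x,z)=\sum_{\ell\in\mathcal L}e^{-2\pi^2\sigma^2\ell^2}e\big(\ell(z-G_\theta(x))\big).
\]
Put $\chi=\langle\Delta_\theta,\Delta_{\theta'}\rangle_{\mathbb P_0}$. In both cases $\sum_{\ell\in\mathcal L}e^{-4\pi^2\sigma^2\ell^2}\le s^{\varepsilon/4}$. Lemma~\ref{le:corr} gives
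\[
\|\chi\|_p\le Cs^{\varepsilon/4}B^{-rk}\le Cs^{-r+\varepsilon/2}.
\]

Fix a query $\psi$, written as a function of $(x,z)$ with $z=y-dx$. Let $\mu_0$ and $\Var_0\psi$ be its mean and variance under $\mathbb P_0$. By Cauchy--Schwarz in $L^2(\mathbb P_0^{\otimes p})$,
\[
\E_\theta\langle\Delta_\theta,\psi\rangle^p
=\big\langle\E_\theta\Delta_\theta^{\otimes p},(\psi-\mu_0)^{\otimes p}\big\rangle
\le\big(\|\chi\|_p\Var_0\psi\big)^{p/2}.
\]
Let $M=s^{r-\varepsilon}$, and recall that $\Var_0\psi\le\mu_0(1-\mu_0)$. By Markov's inequality,
\begin{equation}\label{eq:query}
|\langle\Delta_\theta,\psi\rangle|\le\tfrac18\sqrt{\mu_0(1-\mu_0)/M}
\end{equation}
fails with probability at most $(Cs^{-\varepsilon/2})^{p/2}\le N^{-K-2}$. We now condition $\theta$ on the event in Lemma~\ref{le:real}, which at most doubles this probability. This defines the distribution of $f^*$.

Suppose that \eqref{eq:query} holds. Let $\mu$ be the mean of $\psi$ for the map $f^*$, let $t$ be the oracle's tolerance, and put $\delta=|\mu-\mu_0|$. Since $\mu_0(1-\mu_0)\le\mu(1-\mu)+\delta$ and $N^{-2}\le t/8$, we get
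\[
\delta\le\tfrac14t+\tfrac18\sqrt{\delta t}.
\]
Hence $\delta\le t$, so $\mu_0$ is a valid answer. Let the oracle return $\mu_0$ whenever this is valid, and $\mu$ otherwise.

Fix the internal randomness of the algorithm and run it with the answers $\mu_0$. Its queries and its output $F$ then do not depend on $\theta$. Append the query
\[
\psi_F(x,z)=\dT{F(x)-dx-z}^2,
\]
whose mean under $\mathbb P_0$ is at least $1/16$. With probability at least $1-N^{-1}$, inequality \eqref{eq:query} holds for all of these at most $N^K+1$ queries. In that case the actual run has the same output $F$, and $\E\dT{F(X)-Y}^2\ge1/25$ for large $s$. By the triangle inequality,
\[
\Big(\int\dT{F-f^*}^2d\nu\Big)^{1/2}\ge\frac15-\sigma\ge\frac1{10}.
\]
This proves Theorem~\ref{thm:low}.\qed

\end{document}
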